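# RETHINKING THE COST OF FULL EXPRESSIVENESS: RANDOMIZED GRAPH ISOMORPHISM IN $\tilde O(n^{4/3})$ CONGEST ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expressiveness of Graph Neural Networks (GNNs) is usually measured against the Weisfeiler-Lehman (WL) test, which is a proxy for graph isomorphism. Once nodes have identifiers, we can ask what the real problem costs. For two unknown $n$-node graphs, the best previous method collects $\tilde O(n^{3/2})$ bits. We prove that $\Omega(n^{3/2})$ bits are necessary for networks with a single shared aggregation layer, and then pass this barrier by using depth. With bounded-error randomness and unrestricted local computation, we compute the exact automorphism group of any graph from $\tilde O(n^{4/3})$ adaptive linear measurements. This solves graph isomorphism in $\tilde O(n^{4/3})$ CONGEST rounds, and in $\tilde O(n^{1/3})$ streaming passes with $\tilde O(n^{4/3})$ bits. The number of measurements improves to $\tilde O(\sqrt{mn})$ for graphs with $m\ge n$ edges, and to $\tilde O(n)$ when distinct neighborhoods differ in $\Omega(n)$ nodes. Our main tool finds a set of nodes that is exactly invariant under the unknown automorphism group, together with all its incident edges, using near-linear communication.

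## 1 INTRODUCTION

Anonymous message-passing GNNs are bounded by the WL test (Xu et al., 2019; Morris et al., 2019). Identifiers remove this bound (Loukas, 2020a), so expressiveness becomes a question of resources. Cui et al. (2024) proposed the Resource-Limited CONGEST (RL-CONGEST) model to study this question. They showed that one error-free WL iteration can require depth $\Omega(m/\log n)$ at constant width, which is nearly the cost of gathering the graph. Bounded error makes an iteration cheap when polynomially many colors are allowed (Aamand et al., 2022; Cui et al., 2026).

These works price the proxy. The tasks behind it are to decide whether two graphs are isomorphic, and to give two nodes the same color exactly when an automorphism relates them. For these tasks, we prove the following results.

- **Exact Isomorphism Takes $\tilde O(n^{4/3})$ Rounds.** A randomized CONGEST algorithm computes the full automorphism group of any connected network within this bound. This is our main result (Theorem 4 and Corollary 1). To our knowledge, it is the first bound below $n^{3/2}$ for two unknown general graphs, either in CONGEST or in multi-pass streaming.

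- **One Layer Cannot Pass $n^{3/2}$.** If all nodes apply the same aggregator to their neighborhoods once, then each must report $\Omega(\sqrt n)$ bits, whatever the readout (Theorem 1).

- **Invariant Sets Can Be Found without Finding Automorphisms.** With near-linear communication, a set of known adjacency rows can either be doubled or be replaced by an exactly invariant set of known rows (Theorem 2).

- **Sparse and Well-Separated Graphs Are Cheaper.** We obtain $\tilde O(\sqrt{mn})$ measurements for $m\ge n$ edges, and $\tilde O(n^2/\delta)$ if distinct neighborhoods differ in at least $\delta$ nodes (Theorems 3 and 5).

All our algorithms have bounded error and use exhaustive local search. They bound communication, and we make no claim about running time. We also do not prove that the exponent $4/3$ is optimal.

Section 2 fixes the models. Section 3 reviews earlier approaches and states the lower bound. Section 4 presents the algorithms, and Section 5 lists open problems. All proofs are in the appendices.

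## 2 PRELIMINARIES

### 2.1 NOTATIONS

A graph $G$ is simple and undirected, with node set $V=[n]$, adjacency matrix $\boldsymbol A$, $m$ edges, and diameter $D$. We put $L=\lceil\log_2 n\rceil$ and assume that $n$ is large. The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means with failure probability at most $n^{-c}$, for any prescribed constant $c$.

Let $\boldsymbol M$ be a symmetric matrix indexed by $U\subseteq V$, with rows $\boldsymbol M_u$. A permutation $g$ of $U$ *respects* row $u$ if $\boldsymbol M[gu,gc]=\boldsymbol M[u,c]$ for all $c$. The permutations that respect all rows form $\mathrm{Aut}(\boldsymbol M)$. A set is *invariant* if $\mathrm{Aut}(\boldsymbol M)$ maps it onto itself.

A row is *learned* if the algorithm knows all its entries. We write $\mathrm{Stab}(X)$ for the group of permutations that map $X$ onto itself and respect all rows in $X$. If $X$ is invariant and learned, then $\mathrm{Stab}(X)$ is a known group containing $\mathrm{Aut}(\boldsymbol M)$. For a group $\Gamma$, the subgroup fixing every node of $S$ is $\Gamma_{(S)}$.

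### 2.2 DISTRIBUTED COMPUTING MODELS

In CONGEST (Peleg, 2000), nodes know $n$ and their identifiers, and they exchange messages along edges in synchronous rounds. As in RL-CONGEST, width $w$ permits $wL$ bits per message, and depth is the number of rounds. We use no preprocessing and leave the computational resource class unrestricted. To compare two connected graphs, we join them by one communication link.

### 2.3 LINEAR MEASUREMENTS

**Definition 1 (Measurements).** *A measurement returns $\sum_{u,v}c_{uv}\boldsymbol A[u,v]$ for chosen integers $|c_{uv}|\le n^{O(1)}$. Measurements are made in batches, and each batch may depend on earlier answers. A matrix $\boldsymbol M$ indexed by $U\subseteq V$ is accessible if it is symmetric, its entries lie in $\{-1,0,1\}$, and each entry is a measurement with known coefficients.*

A measurement is a global sum of locally computed numbers, so message passing can evaluate it.

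## 3 LIMITS OF EXISTING APPROACHES

**Deterministic Methods Are Quadratic.** Loukas (2020b) showed that outputting the isomorphism class requires communication capacity $\Omega(n^2)$. Levi & Medina (2020) proved that deterministic isomorphism testing needs $\tilde\Omega(n^2)$ CONGEST rounds. They also gave a randomized $O(n)$-round algorithm for the case where one of the two graphs is already stored at a node.

**Birthday Sampling Stops at $n^{3/2}$.** For two unknown graphs, the closest work is a recent single-pass linear sketch of $O(n^{3/2}\log n)$ bits (arXiv:2612.18900). Following Fischer & Matsliah (2008), it samples so many nodes in both graphs that an isomorphism matches some of the samples by chance. It stores $\tilde O(\sqrt n)$ bits per node. We show that one aggregation layer cannot do substantially better.

**Theorem 1.** *Let a shared random seed select a function $\mathrm{AGG}:2^{[n]}\to\{0,1\}^t$. Suppose that a readout receives the seed and, for each node of two $n$-node graphs, its identifier and the value of $\mathrm{AGG}$ on its neighborhood. If the readout decides isomorphism with probability at least $2/3$ on every pair, then $t=\Omega(\sqrt n)$.*

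This covers any $t$-bit aggregator of messages that depend on the sender's identifier. It does not cover messages that also depend on the receiver.

## 4 PROPOSED TECHNIQUE AND OUR RESULTS

### 4.1 Invariant Sets Can Be Found without Finding Automorphisms

An automorphism maps learned rows to rows that look the same up to a permutation of the columns. Such rows are compressible, so they are cheap to learn. We therefore search for them directly.

For a tuple $\boldsymbol x$ of distinct rows, the *trace* of a column $c$ is $\boldsymbol M[\boldsymbol x,c]$. Two tuples are *copies* if they have the same multiset of traces. This is an equivalence relation.

**Definition 2 (Copy Measure).** *Let $R$ be invariant, and let $\boldsymbol z$ be a tuple of $k\ge1$ distinct rows in $R$. For $I\subseteq[k]$, let $h(I)$ be the entropy, in bits, of $\boldsymbol M[\boldsymbol z_I,c]$ for a uniform column $c$. A partial copy is a pair $(I,\boldsymbol x)$, where $\boldsymbol x\in R^I$ is a copy of $\boldsymbol z_I$. With $\alpha=L^3$, the copy measure is the probability distribution*
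$$\mu(I,\boldsymbol x)\ \propto\ 2^{\alpha|I|-k\,h(I)}.$$

Although $\boldsymbol z$ is arbitrary, $\mu$ is exactly invariant under $\mathrm{Aut}(\boldsymbol M)$. The entropy term discards rows that the other rows predict poorly.

**Theorem 2.** *Let $\boldsymbol M$ be accessible, and let $R,\boldsymbol z$ be as above, with the rows of $\boldsymbol z$ learned. Suppose that a set $R'\supseteq R$ is known, and that membership in $R$ can be decided for learned rows. Each of the following can be done w.h.p. in $\tilde O(1)$ batches.*

1. *With $\tilde O(n|R'|/k)$ measurements, return a nonempty, invariant, learned set $X\subseteq R$.*
2. *With $\tilde O(n)$ measurements, either return such a set, or learn more than $k$ rows of $R'$ outside $\boldsymbol z$.*

*A returned set contains all rows of a $\mu$-random partial copy with probability at least $1-2n^{-2}$.*

The learned set can double at most $L$ times. Repeating the second algorithm therefore produces an invariant set at near-linear cost.

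### 4.2 Sparse Matrices Need $\tilde O(\sqrt{mn})$ Measurements

If $\boldsymbol z$ is a random sample, then its copies behave like random samples too. The invariant set then checks many candidate automorphisms at once.

**Theorem 3.** *Let $\boldsymbol E$ be accessible with at most $m$ nonzero entries, and let $1/n\le p\le1$. Without knowing $m$, one can compute $\mathrm{Aut}(\boldsymbol E)$ w.h.p. in $\tilde O(1)$ batches, using $\tilde O(pm+n/p)$ measurements in expectation.*

For a graph with $m\ge n$ edges, one measurement reveals $m$, and $p=\sqrt{n/m}$ gives $\tilde O(\sqrt{mn})$.

### 4.3 Depth Breaks the $n^{3/2}$ Barrier

For a dense graph, we use Theorem 2 to find a group that contains all automorphisms and almost preserves $\boldsymbol A$. Subtracting a matrix that this group preserves leaves a sparse instance. The subtracted matrix is never learned.

**Theorem 4 (Main Theorem).** *For every graph $G$ and every $1\le b\le n^{1/3}$, one can compute $\mathrm{Aut}(G)$ w.h.p. with $\tilde O(n^{3/2}/\sqrt b)$ measurements in $\tilde O(b)$ batches. In particular, $\tilde O(n^{4/3})$ measurements suffice.*

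**Corollary 1.** *Let $1\le b\le n^{1/3}$. With unrestricted local computation, the automorphism group, its orbits, and isomorphism of two unknown graphs can be computed w.h.p.:*

1. *on connected networks of width $w$, in depth $\tilde O\big(bD+n^{3/2}/(w\sqrt b)\big)$, and hence in $\tilde O(n^{4/3})$ CONGEST rounds;*
2. *on edge streams with insertions and deletions, in $\tilde O(b)$ passes, keeping $\tilde O(n^{3/2}/\sqrt b)$ bits between updates.*

When neighborhoods are well separated, the sparse stage is unnecessary.

**Theorem 5.** *Suppose that any two rows of $\boldsymbol A$ are equal or differ in at least $\delta\ge1$ places. Then $\mathrm{Aut}(G)$ can be computed w.h.p. with $\tilde O(n^2/\delta)$ measurements in $\tilde O(n/\delta)$ batches.*

## 5 SOME OPEN PROBLEMS

(1) Do $\tilde O(n)$ adaptive measurements suffice for all graphs? (2) What remains possible with quasipolynomial local computation? (3) Our algorithms process two graphs jointly. Can a complete embedding of a single graph, independent of its identifiers, be computed with subquadratic communication?

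## 6 CONCLUSIONS

With identifiers, randomness, and unrestricted local computation, a constant-width network reaches full distinguishing power at depth $\tilde O(n^{4/3})$. It aggregates polynomially less information than any single shared aggregation layer must. On dense graphs, this depth is also polynomially below the worst-case depth of one error-free WL iteration.

# Appendices

## A BASIC TOOLS

**Fingerprints.** Consider a vector of polynomial length whose coordinates are measurements. A *fingerprint* is its inner product with a uniform 0/1 vector. This is one measurement, and two distinct vectors share it with probability at most $1/2$.

Hence $\ell+O(L)$ fingerprints w.h.p. locate the vector in a known list of size $2^\ell$, or show that it is absent. If the vector has an $\ell$-bit description in a known encoding, then doubling a guess for $\ell$ learns it with $\tilde O(\ell+1)$ measurements in $O(L)$ batches.

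**Quadratic Forms.** Let $\boldsymbol\Lambda$ be known, positive semidefinite, and polynomially bounded. Apply the sketch of Alon et al. (1999) to $\boldsymbol\Lambda^{1/2}\boldsymbol A_u$, scaling and rounding its coefficients. With $O(\eta^{-2}L)$ measurements, this w.h.p. estimates $\boldsymbol A_u^\top\boldsymbol\Lambda\boldsymbol A_u$ to relative error $\eta$ plus additive error $n^{-3}$.

**Commutation Tests** (Freivalds, 1977). Let $\boldsymbol B$ be a symmetric matrix of measurements, of order at most $n$. For uniform 0/1 vectors $\boldsymbol x,\boldsymbol y$, the products $\boldsymbol{Bx}$ and $\boldsymbol{By}$ determine $\boldsymbol x^\top(\boldsymbol{PB}-\boldsymbol{BP})\boldsymbol y$ for every permutation matrix $\boldsymbol P$. A nonzero commutator gives zero with probability at most $3/4$. Thus $O(n(\ell+L))$ measurements w.h.p. decide which of $2^\ell$ given permutations preserve $\boldsymbol B$.

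**Residuals.** For a partition of $U$, let $\boldsymbol\Pi$ be the orthogonal projection that averages over its classes. The *residual* of a vector is $s(\boldsymbol x)=\|\boldsymbol x-\boldsymbol{\Pi x}\|^2$. It cannot increase under refinement. The *potential* of the partition is
$$\Phi=\sum_{c\in U}\log_2|\text{class of }c|\le nL.$$
For a group $J$, we write $\boldsymbol\Pi_J$ and $s_J$ when the classes are its orbits. Note that $\boldsymbol\Pi_J$ is the average of the permutation matrices of $J$.

**Lemma 1.** *Let $\boldsymbol x\in\{-1,0,1\}^U$. Splitting the classes by the values of $\boldsymbol x$ lowers $\Phi$ by at least $s(\boldsymbol x)/4$. Also, $\boldsymbol x-\boldsymbol{\Pi x}$ has a description of $O((s(\boldsymbol x)+1)L)$ bits.*

*Proof.* Fix a most frequent value in each class, and let $e$ count the coordinates that differ from it. Then $s(\boldsymbol x)\le4e$. The class of each such coordinate at least halves, which proves the first claim.

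A class $C$ contributes $\frac1{2|C|}\sum_{c,c'\in C}(x_c-x_{c'})^2$ to $s(\boldsymbol x)$, so $e\le2s(\boldsymbol x)$. It suffices to list these $e$ coordinates, their values, and the fixed values of their classes. □

After scaling each coordinate by its class size, $\boldsymbol M_u-\boldsymbol{\Pi M}_u$ is a vector of measurements. So it can be learned at cost $\tilde O(s(\boldsymbol M_u)+1)$. Likewise, the condition $s(\boldsymbol M_u)\le\theta$ can be decided exactly at cost $\tilde O(\theta+1)$.

**Lemma 2.** *Let $J\le\Gamma$ be permutation groups on $U$, and write $J^g=gJg^{-1}$. There is a normal subgroup $N$ of $\Gamma$ with $[\Gamma:N]\le[\Gamma:J]^{3L}$ such that, for every $\boldsymbol x$, at least half of all $g\in\Gamma$ satisfy $s_N(\boldsymbol x)\le2s_{J^g}(\boldsymbol x)$.*

*Proof.* The symmetric matrix $\boldsymbol W=\mathbb E_g\boldsymbol\Pi_{J^g}$ commutes with $\Gamma$. Let $\mathcal U$ be the sum of its eigenspaces with eigenvalue at least $1/4$. Both $\mathcal U$ and $\mathcal U^\perp$ are preserved by $\Gamma$, and hence by every $\boldsymbol\Pi_{J^g}$. Let $N$ be the kernel of the action of $\Gamma$ on $\mathcal U$.

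For a subspace $\mathcal U'\subseteq\mathcal U$ with orthonormal basis $(\boldsymbol e_i)$, we have
$$\mathbb E_g\,\mathrm{rank}(\boldsymbol\Pi_{J^g}|_{\mathcal U'})\ge\mathbb E_g\sum_i\|\boldsymbol\Pi_{J^g}\boldsymbol e_i\|^2\ge\tfrac14\dim\mathcal U'.$$
Choosing greedily, we obtain $3L$ conjugates whose projections have no common nonzero kernel vector in $\mathcal U$. Their fixed vectors in $\mathcal U$ therefore span $\mathcal U$. So their intersection lies in $N$, which bounds the index.

Let $\boldsymbol y$ be the component of $\boldsymbol x$ in $\mathcal U^\perp$. Since $N$ fixes $\mathcal U$, we have $s_N(\boldsymbol x)\le\|\boldsymbol y\|^2$. Moreover, $\mathbb E_g\|\boldsymbol\Pi_{J^g}\boldsymbol y\|^2\le\|\boldsymbol y\|^2/4$. By Markov's inequality, at least half of all $g$ satisfy $s_{J^g}(\boldsymbol x)\ge s_{J^g}(\boldsymbol y)\ge\|\boldsymbol y\|^2/2$. □

## B PROOF OF THEOREM 1

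Here $\mathrm I$ denotes mutual information in nats. The first lemma uses the classical tensorization of strong data processing (Ahlswede & Gács, 1976).

**Lemma 3.** *Let $\boldsymbol X\in\{\pm1\}^{a\times a}$ be uniform, with rows $\boldsymbol X_i$ and columns $\boldsymbol X^j$. For any $\tau$-bit functions $f,f'$,*
$$\mathrm I\big((f(\boldsymbol X_i))_i;(f'(\boldsymbol X^j))_j\big)\le4\tau^2.$$

*Proof.* Consider a Markov chain $T-x-Z$, where $x$ is a uniform sign. The law of $Z$ given $T$ has density $1+\mathbb E[x|T]\,\mathbb E[x|Z]$ relative to the law of $Z$. Bounding relative entropy by $\chi^2$ and then using Pinsker's inequality gives
$$\mathrm I(T;Z)\le\mathbb E\big[\mathbb E[x|T]^2\big]\,\mathbb E\big[\mathbb E[x|Z]^2\big]\le4\,\mathrm I(T;x)\,\mathrm I(x;Z).$$

Fix $j$. Put $x_i=X_{ij}$, $Z_i=(f(\boldsymbol X_i),\boldsymbol X_{i,<j})$, and $C=f'(\boldsymbol X^j)$. The pairs $(x_i,Z_i)$ are independent and identically distributed. With $\iota_j=\mathrm I(x_i;Z_i)$,
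$$\mathrm I(C;Z_1,\dots,Z_a)\le\sum_i\mathrm I(C,x_{<i};Z_i)\le4\iota_j\sum_i\mathrm I(C,x_{<i};x_i)\le4\iota_j\tau.$$
By the chain rule, the sum of the left side over $j$ bounds the quantity in the lemma. Finally, $\sum_j\iota_j$ is the entropy of $f(\boldsymbol X_1)$, which is at most $\tau$. □

**Lemma 4.** *Let $f$ be a $\tau$-bit function with $1\le\tau\le a/30$. For uniform $\boldsymbol x\in\{\pm1\}^a$ and an independent uniform signed permutation $g$, we have $\mathrm I(f(\boldsymbol x);f(g\boldsymbol x)\mid g)=O(1+\tau^2/a)$.*

*Proof.* Let $p_z=\Pr[f=z]$ and $\phi_z=\mathbf 1_{f=z}/p_z$. The information equals $\mathbb E\ln\rho$, where $\rho=\langle\phi_z,\phi_{z'}\circ g\rangle$ at $z=f(\boldsymbol x)$ and $z'=f(g\boldsymbol x)$.

Since $\rho\le\min(1/p_z,1/p_{z'})$, values of probability below $e^{-2\tau}$ contribute at most $2\cdot2^\tau\cdot2\tau e^{-2\tau}=O(1)$. By Jensen's inequality, the other values contribute at most $\ln(1+\max_{z,z'}\mathbb E_g\rho^2)$. Here the maximum is over those values, and $g$ is uniform.

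Let $W_j,W_j'$ be the level-$j$ Fourier weights of $\phi_z,\phi_{z'}$. Averaging over signs and then over permutations gives
$$\mathbb E_g\rho^2=\sum_jW_jW_j'\Big/\binom aj.$$
The hypercontractive inequality (O'Donnell, 2014) gives $\sum_jr^jW_j\le\|\phi_z\|_{1+r}^2\le e^{4\tau r}$ for $0\le r\le1$. Hence $W_j\le(4e\tau/j)^j$ for $1\le j\le4\tau$.

With $y=16e^2\tau^2/a$, the levels $j\le4\tau$ therefore contribute at most $\sum_jy^j/j!=e^y$. Multiplying both functions by parity gives the same bound for $j\ge a-4\tau$. The middle levels contribute at most $e^{4\tau}/\binom a{4\tau}\le1$. □

*Proof of Theorem 1.* Reduce the error to a small constant $\epsilon$ by repetition, which multiplies $t$ by a constant. Put $a=\lfloor(n-1)/4\rfloor$. We may assume that $4t\le a/30$.

For $\boldsymbol X\in\{\pm1\}^{a\times a}$, take row nodes $(i,\pm1)$ and column nodes $(j,\pm1)'$. Join $(i,\sigma)$ to $(j,\sigma X_{ij})'$. The graph $G_i(\boldsymbol X)$ also has a marker adjacent to both nodes $(i,\pm1)$. Any remaining nodes are isolated.

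Let $\boldsymbol X$ be uniform and $i\ne i'$. The marker is the only node of degree two. After deleting it, sum the squared numbers of common neighbors of a marked node with all nodes. This shows that $G_i(\boldsymbol X)\cong G_{i'}(\boldsymbol X)$ implies
$$\sum_{l\ne i,i'}\big(\langle\boldsymbol X_i,\boldsymbol X_l\rangle^2-\langle\boldsymbol X_{i'},\boldsymbol X_l\rangle^2\big)=0.$$
Condition on rows $\boldsymbol X_i\ne\pm\boldsymbol X_{i'}$. The terms are independent, and each is four times a product of two independent nonempty sums of signs. So each is symmetric, and nonzero with probability at least $1/4$. A randomly signed sum of $r$ nonzero numbers vanishes with probability $O(r^{-1/2})$ (Erdős, 1945). Thus the two graphs are isomorphic with probability $o(1)$.

Obtain $\boldsymbol Y$ from $\boldsymbol X$ by uniform signed permutations of the rows and of the columns. Call this transformation $g$, and call its row permutation $\pi$. Let $\mathcal R$ list the aggregates of all row nodes of $\boldsymbol X$, both with and without the marker. Let $\mathcal C$ list those of the column nodes. Define $\mathcal R',\mathcal C'$ from $\boldsymbol Y$, and let $\mathcal T=(\mathcal R,\mathcal C,\mathcal R',\mathcal C')$. All information below is conditioned on the seed.

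From $\mathcal T$ we can run the readout on every pair $(G_i(\boldsymbol X),G_{i'}(\boldsymbol Y))$. It accepts with probability at least $1-\epsilon$ for $i'=\pi(i)$, and at most $2\epsilon$ for an independent uniform $i'$. By data processing, $\mathrm I(\pi(i);\mathcal T)\ge(1-\epsilon)\ln\frac1{2\epsilon}-\ln2$. Subadditivity of entropy and $\ln a!\ge a\ln a-a$ give
$$\mathrm I(g;\mathcal T)\ge a\left((1-\epsilon)\ln\tfrac1{2\epsilon}-2\right).$$

On the other hand, $\boldsymbol X$ and $\boldsymbol Y$ are each independent of $g$, so
$$\mathrm I(g;\mathcal T)\le\mathrm I(\mathcal R,\mathcal C;\mathcal R',\mathcal C'\mid g)\le\mathrm I(\mathcal R;\mathcal R'\mid g)+\mathrm I(\mathcal C;\mathcal C'\mid g)+\mathrm I(\mathcal R,\mathcal R';\mathcal C,\mathcal C'\mid g).$$
Negating a row only reorders its aggregates. Given $g$, the pair $(\mathcal R,\mathcal R')$ is therefore equivalent to one $8t$-bit function applied to every row of $\boldsymbol X$. The same holds for columns. Lemmas 3 and 4 bound the right side by $O(a+t^2)$, with an absolute constant. For small enough $\epsilon$, this forces $t^2=\Omega(a)$. □

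## C PROOF OF THEOREM 2

Call a partial copy $(I,\boldsymbol x)$ *large* if $|I|\ge(1-1/L)k$. Call it *redundant* if
$$h(I)-h(I\setminus F)\le2\alpha|F|/k\qquad\text{for all }F\subseteq I.$$

**Lemma 5.** *Each of these two properties fails with $\mu$-probability at most $n^{-10}$.*

*Proof.* The copy $([k],\boldsymbol z)$ has weight at least $2^{\alpha k-kL}$. There are at most $(n+1)^k$ partial copies, and those that are not large have weight at most $2^{\alpha k-kL^2}$. This proves the first bound.

If a set $F$ of size $f$ violates redundancy, then deleting it multiplies the weight by at least $2^{\alpha f}$. Each resulting partial copy arises from at most $n^{2f}$ others in this way. The failure probability is at most $\sum_{f\ge1}n^{2f}2^{-\alpha f}$. □

Let $\Omega$ be the set of learned rows, initially those of $\boldsymbol z$. The *missing set* of a partial copy is the set of its rows outside $\Omega$. The algorithm knows $\mu_\Omega$, which is $\mu$ conditioned on an empty missing set.

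Call a set $Y$ of size $f\ge1$ *frequent* if the redundant partial copies with missing set $Y$ have total mass at least $n^{-f-10}$. Redundant copies with a nonempty, infrequent missing set have total mass at most $2n^{-10}$.

One iteration, described below, learns at least half of every frequent set. It uses fresh randomness. The counting arguments are instances of Occam's razor (Blumer et al., 1987).

**Step 1: Predict the missing rows.** For each $f\le k$, draw $2^{3\alpha f}$ independent samples $(I,\boldsymbol x)$ from $\mu_\Omega$. For each sample and each $F\subseteq[k]\setminus I$ of size $f$, form a *template* $(F,\boldsymbol B)$. Column $c$ of $\boldsymbol B$ is a most frequent value of $\boldsymbol M[\boldsymbol z_F,c']$ among the columns $c'$ with $\boldsymbol M[\boldsymbol z_I,c']=\boldsymbol M[\boldsymbol x,c]$. This step makes no measurements.

We claim that, w.h.p., every frequent $Y$ of size $f$ has an ordering $\boldsymbol y$ and a template $(F,\boldsymbol B)$ such that
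$$\boldsymbol y\text{ is a copy of }\boldsymbol z_F,\quad\text{and}\quad\Pr_c\big[\boldsymbol M[\boldsymbol y,c]\ne\boldsymbol B[\cdot,c]\big]\le2\alpha f/k.\tag{1}$$

Take the redundant copies with missing set $Y$, and delete their missing rows. This map is at most $n^f$-to-one, and it loses at most a factor $2^{\alpha f}$ in weight. Its image therefore has $\mu_\Omega$-mass at least $n^{-2f-10}2^{-\alpha f}\ge2^{-2\alpha f}$. The samples miss the image with probability at most $\exp(-2^{\alpha f})$, which permits a union bound over $Y$.

Suppose that a sample $(I,\boldsymbol x)$ lies in the image, with deleted indices $F$. The rows $(\boldsymbol x,\boldsymbol y)$ and $(\boldsymbol z_I,\boldsymbol z_F)$ have the same trace distribution. Every value other than the chosen most frequent one has conditional probability at most $1/2$. So the prediction error is at most the conditional entropy $h(I\cup F)-h(I)$. Redundancy gives (1).

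**Step 2: Sample columns.** Draw a list $C$ of $k$ independent uniform columns. The following statements hold w.h.p.

- **(a)** For every frequent $Y$, a fixed choice of $\boldsymbol y$ and $\boldsymbol B$ in (1) disagrees at no more than $12\alpha f$ positions of $C$.
- **(b)** Take any template $(F,\boldsymbol B)$ of size $f$, and any tuple of rows indexed by a subset of $F$. If the tuple disagrees with the corresponding rows of $\boldsymbol B$ at no more than $12\alpha f$ positions of $C$, then it disagrees on at most a $100\alpha f/k$ fraction of all columns.
- **(c)** Take any nonempty $T\subseteq[k]$ and any tuple $\boldsymbol y$ indexed by $T$. Call a column *foreign* if its trace on $\boldsymbol y$ is not a trace of $\boldsymbol z_T$. If no column of $C$ is foreign, then at most an $\alpha|T|/k$ fraction of all columns is foreign.

For (a), the Chernoff bound gives failure probability at most $2^{-12\alpha f}$, against $n^f$ sets. For (b), it gives $e^{-100\alpha f/8}$, against $2^{3\alpha f}(n+1)^{2f}$ choices. For (c), the probability is at most $e^{-\alpha|T|}$, against $n^{2|T|}$ choices.

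**Step 3: Locate the rows.** A *guess* of size $f$ consists of a template $(F,\boldsymbol B)$, a tuple $\boldsymbol y$ of $f$ distinct rows in $R'\setminus\Omega$, and a proposed table for $\boldsymbol M[\boldsymbol y,C]$. Every column of the table must be a trace of $\boldsymbol z_F$, and at most $12\alpha f$ of them may disagree with $\boldsymbol B$. The number of such guesses is at most
$$2^{3\alpha f}n^{2f}(n^2+1)^{12\alpha f}\le2^{\alpha^2f}.$$
A guess makes $f$ *claims*, each consisting of a row and its proposed values on $C$.

For every row $u$, take $8\alpha^2$ fingerprints of $\boldsymbol M[u,C]$, independently across rows. A guess with at least $f/4$ false claims passes with probability at most $2^{-2\alpha^2f}$. So w.h.p. no such guess passes.

Scan the passing guesses in any order. Select a guess if more than half of its claims occur in no previously selected guess. Each selected guess contributes more than $f/4$ new true claims, and distinct true claims concern distinct rows. The selected sizes therefore sum to less than $4|R'|$.

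In the second algorithm, stop the scan once this sum reaches $4k$. The sum is then at most $5k$, and more than $k$ rows have true claims. In both algorithms, identify the true selected claims with $O(L)$ fresh fingerprints per row. This step costs $\tilde O(n)$ measurements.

**Step 4: Learn the rows.** Fix a selected guess of size $f$, and restrict it to its true claims. We show that these rows have a description of $\tilde O(fn/k)$ bits.

By (b), they disagree with the template in at most $100\alpha fn/k$ columns. List those columns. To describe their contents, put a balanced binary tree on the remaining indices. Every tree node $T$ satisfies the hypothesis of (c). Hence there are at most $(L+1)\alpha fn/k$ pairs consisting of a tree node and a column that is foreign for it.

Encode each listed column recursively, starting at the root:

- If it is not foreign at the current node $T$, name a column that has the same trace on $\boldsymbol z_T$.
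- Otherwise, recurse into both children, or give the entry if $T$ is a leaf.

Each visited node costs $O(L)$ bits. The number of visited nodes is at most one plus twice the number of nodes at which the column is foreign. The total length is thus $O(\alpha L^2fn/k)$.

Learn the rows by fingerprints and add them to $\Omega$. Summing over the selected guesses gives the two measurement bounds. If the scan was stopped early, the second algorithm returns the new rows.

**Step 5: Extract an invariant set.** Suppose that the scan was complete. By (1) and (a), each frequent set has an entirely true guess, and this guess passes. At least half of its claims belong to selected guesses. So at least half of the set is now learned.

Run $L+1$ iterations, keeping $\boldsymbol z$ and $\mu$ fixed. A redundant copy whose missing set was always frequent or empty now has no missing rows. All other copies have total mass at most $(2L+3)n^{-10}\le n^{-6}$.

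Let $\varphi(u)$ be the $\mu$-probability that a partial copy uses row $u$. This function is constant on the orbits of $\mathrm{Aut}(\boldsymbol M)$. Its known counterpart $\hat\varphi$ under $\mu_\Omega$ satisfies $|\varphi-\hat\varphi|\le n^{-6}$. Choose $\vartheta\in[n^{-3},2n^{-3}]$ at distance more than $n^{-6}$ from all values of $\hat\varphi$. Then
$$X=\{u:\hat\varphi(u)>\vartheta\}=\{u:\varphi(u)>\vartheta\}$$
is learned and exactly invariant. A random partial copy uses a row outside $X$ with probability at most $n\vartheta\le2n^{-2}$. By Lemma 5, $X$ is nonempty. □

## D TWO CONSEQUENCES OF THEOREM 2

**Lemma 6.** *Let $\boldsymbol\Lambda$ be a known, polynomially bounded, positive semidefinite matrix that commutes with $\mathrm{Aut}(G)$. Put $q(u)=\boldsymbol A_u^\top\boldsymbol\Lambda\boldsymbol A_u$. With $\tilde O(n)$ measurements in $\tilde O(1)$ batches, one can w.h.p. either report correctly that $\max q<1/n$, or find a nonempty, invariant, learned set on which $q\ge\frac12\max q$.*

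*Proof.* Compute estimates $\hat q$ with $\eta=1/(100L)$. Let $Q=\hat q(z)$ be the largest estimate. If $Q<1/(2n)$, make the report. Otherwise, all estimates have error at most $Q/(50L)$. Define
$$R_i=\left\{u:q(u)\ge Q\left(1-\tfrac{i+1}{10L}\right)\right\},\qquad R_i'=\left\{u:\hat q(u)\ge Q\left(1-\tfrac{i+3/2}{10L}\right)\right\}.$$
Then $z\in R_0$ and $R_i\subseteq R_i'\subseteq R_{i+1}$. Each $R_i$ is invariant, and membership in it is decidable for learned rows.

Read row $z$. For $i=0,1,\dots$, apply Theorem 2(2) to $R_i$, $R_i'$, and the rows learned so far. Unless it returns a set, the number of learned rows doubles, and they all lie in $R_{i+1}$. So it returns a set for some $i\le L$. On this set, $q\ge0.8Q\ge\frac12\max q$. □

**Lemma 7.** *Let $\boldsymbol M$ be accessible with at most $m$ nonzero entries, and let $p\le1$. Let $R$ be known and invariant, with $p|R|\ge L^2$, and put $k=\lceil p|R|\rceil$. Fix any family $\mathcal F$ of at most $2^{k/L}$ subsets of $R$, which the algorithm need not know. With $\tilde O(pm+n/p)$ expected measurements in $\tilde O(1)$ batches, one can w.h.p. find an invariant, learned set $X\subseteq R$ that meets every member of $\mathcal F$ of size at least $|R|/10$.*

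*Proof.* Choose a uniform tuple $\boldsymbol z$ of $k$ distinct rows in $R$. These rows have at most $2pm$ nonzero entries in expectation. Learn them by fingerprints, and apply Theorem 2(1) with $R'=R$.

Call a tuple *bad* if it misses a member of $\mathcal F$ of size at least $|R|/10$. For a fixed $I\subseteq[k]$, let $\beta_I$ be the fraction of bad tuples among the copies of $\boldsymbol z_I$ in $R$.

The tuple $\boldsymbol z_I$ is uniform, and being a copy is an equivalence relation. A uniform copy of $\boldsymbol z_I$ is therefore again a uniform tuple. Hence $\mathbb E\beta_I\le2^{k/L}e^{-|I|/10}$.

There are $2^{o(k)}$ sets $I$ with $|I|\ge(1-1/L)k$. With probability $1-2^{-\Omega(k)}$, all of them have $\beta_I\le1/2$. Given $I$, the measure $\mu$ is uniform on copies. By Lemma 5, it then gives mass at least $1/3$ to tuples that are not bad. By Theorem 2, $X$ contains one of them. □

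## E PROOF OF THEOREM 3

We recurse on principal submatrices $\boldsymbol M=\boldsymbol E[U]$. Write $K=\mathrm{Aut}(\boldsymbol M)$ and $k=\lceil p|U|\rceil$. If $p|U|<L^2$, read $\boldsymbol M$ with $|U|^2=\tilde O(n/p)$ measurements. Otherwise, we reduce to a set of half the size.

**Step 1: Find a partition with small residual.** Start with $R_0=U$. While $p|R_i|\ge L^2$, put $k_i=\lceil p|R_i|\rceil$ and $\theta_i=4nL^6/k_i$, and proceed as follows.

For a set $S$ of rows, partition the columns by their traces on $S$. Let $T_S$ be the set of rows in $R_i$ whose residual for this partition exceeds $\theta_i$. Apply Lemma 7 to $R_i$ and the family $\{T_S:|S|\le k_i/L^5\}$. Let $X$ be the result, and put $\Gamma_i=\mathrm{Stab}(X)$.

Starting from $S=\emptyset$, add a row of $X\cap T_S$ to $S$ for as long as one exists. By Lemma 1, this ends with $|S|\le4nL/\theta_i=k_i/L^5$. Every $g\in\Gamma_i$ permutes and respects the rows of $X$, so $X\cap T_{gS}$ is empty too. Thus $|T_{gS}|<|R_i|/10$ for all $g\in\Gamma_i$.

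Apply Lemma 2 to $J=(\Gamma_i)_{(S)}$. This gives a normal subgroup $N_i$ of $\Gamma_i$ with $\log_2[\Gamma_i:N_i]\le3k_i/L^3$. Define
$$R_{i+1}=\{u\in R_i:s_{N_i}(\boldsymbol M_u)>2\theta_i\}.$$
This set is invariant, because $K$ normalizes $N_i$. We compute it with $\tilde O(|R_i|\theta_i)=\tilde O(n/p)$ measurements.

The orbits of $J^g$ refine the trace partition of $gS$. By Lemma 2, each row of $R_{i+1}$ therefore lies in $T_{gS}$ for at least half of all $g$. Hence $|R_{i+1}|\le|R_i|/5$, and there are at most $L$ iterations.

Put $\Gamma=\bigcap_i\Gamma_i$ and $N=\Gamma\cap\bigcap_iN_i$. Then $K\le\Gamma$, the subgroup $N$ is normal in $\Gamma$, and $[\Gamma:N]\le2^{k/L}$. The last set $R_i$ has fewer than $L^2/p$ rows, each with residual at most $n$. So
$$\sum_us_N(\boldsymbol M_u)\le\sum_i2\theta_i|R_i|+nL^2/p=\tilde O(n/p).$$

**Step 2: Make the index of $K$ small.** Let $\boldsymbol\Pi=\boldsymbol\Pi_N$, which commutes with $\Gamma$. Learn $\boldsymbol F=\boldsymbol M-\boldsymbol{M\Pi}$ with $\tilde O(n/p)$ measurements. This determines
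$$\boldsymbol M-\boldsymbol{\Pi M\Pi}=\boldsymbol F+\boldsymbol F^\top\boldsymbol\Pi.$$
Let $\Gamma'$ be the subgroup of $\Gamma$ that preserves this matrix. It contains $K$. Since $N$ preserves $\boldsymbol{\Pi M\Pi}$, we have $N\cap\Gamma'\le K$. Hence $[\Gamma':K]\le2^{k/L}$.

**Step 3: Eliminate permutations that fail on many rows.** Let $\mathrm{Bad}(g)$ be the set of rows that $g$ does not respect. It depends only on the coset $Kg$. So we may apply Lemma 7 to $U$ and the family $\{\mathrm{Bad}(g):g\in\Gamma'\}$. With the resulting set $X$, put $\Gamma''=\Gamma'\cap\mathrm{Stab}(X)$. This group contains $K$, and all its elements satisfy $|\mathrm{Bad}(g)|<|U|/10$.

**Step 4: Recurse.** Choose a uniform node $o$ in each $\Gamma''$-orbit $O$. In each $\Gamma''$-orbit on $O\times U$, choose a representative pair $(o,c)$. Let $\boldsymbol B$ be constant on each such orbit, with the value of $\boldsymbol M$ at its representative. Its entries are measurements, so $\tilde O(n)$ fingerprints determine
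$$U'=\{u:\boldsymbol M_u\ne\boldsymbol B_u\}.$$
The group $K$ preserves both matrices, so $U'$ is invariant.

Fix $o,u\in O$, and consider the elements of $\Gamma''$ that send $o$ to $u$. If all of them respect $o$, then the stabilizer of $o$ preserves $\boldsymbol M_o$. In that case $\boldsymbol B_o=\boldsymbol M_o$ and $\boldsymbol B_u=\boldsymbol M_u$. Otherwise, those that respect $o$ form either the empty set or a coset of a proper subgroup of that stabilizer. Then at least half of them fail to respect $o$. Averaging gives
$$\mathbb E|U'|\le2\,\mathbb E_{g\in\Gamma''}|\mathrm{Bad}(g)|\le|U|/5.$$
So $O(L)$ trials w.h.p. yield $|U'|\le|U|/2$.

An element of $\Gamma''$ that preserves $U'$ respects every row outside $U'$. Since $\boldsymbol M$ is symmetric,
$$K=\{g\in\Gamma'':gU'=U'\text{ and }g|_{U'}\in\mathrm{Aut}(\boldsymbol M[U'])\}.$$
The recursion has at most $L+1$ levels, and each meets the stated bounds. □

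## F PROOF OF THEOREM 4

Put $K=\mathrm{Aut}(G)$ and $\theta=n/b$. Step 1 follows the classical idea of fixing nodes that split many others (Babai, 1981; Zemlyachenko et al., 1985). Lemma 6 replaces the usual branching over the images of these nodes.

**Step 1: Fix splitting rows.** Maintain a known group $\Gamma\ge K$ and a set $S$, initially $\mathrm{Sym}(V)$ and $\emptyset$. Let $J=\Gamma_{(S)}$ and
$$q(u)=\mathbb E_{g\in\Gamma}\,s_{J^g}(\boldsymbol A_u).$$
This is the quadratic form of $\boldsymbol I-\mathbb E_g\boldsymbol\Pi_{J^g}$, which is positive semidefinite and commutes with $K$. Apply Lemma 6. Stop if it makes its report, or if its set $X$ contains a row with $q<\theta$. In both cases, $\max q<2\theta$.

Otherwise, choose $u\in X$ and $g\in\Gamma$ with $s_{J^g}(\boldsymbol A_u)\ge\theta$, and update
$$\Gamma\leftarrow\Gamma\cap\mathrm{Stab}(X),\qquad S\leftarrow gS\cup\{u\}.$$
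The new $J$ lies in the old $J^g$ and preserves the vector $\boldsymbol A_u$. Conjugation does not change orbit sizes. By Lemma 1, the potential of the orbit partition drops by at least $\theta/4$.

There are therefore at most $4bL$ updates, and $|S|\le4bL$. The total cost is $\tilde O(nb)$ measurements in $\tilde O(b)$ batches.

Now apply Lemma 2 to $J\le\Gamma$. It gives a normal subgroup $N$ with $\log_2[\Gamma:N]=\tilde O(b)$ and $s_N(\boldsymbol A_u)\le4q(u)<8\theta$ for all $u$. With $\boldsymbol\Pi=\boldsymbol\Pi_N$, symmetry of $\boldsymbol A$ gives
$$\|\boldsymbol A-\boldsymbol{\Pi A\Pi}\|_F^2\le2\|\boldsymbol A-\boldsymbol{A\Pi}\|_F^2\le16n\theta.\tag{2}$$

**Step 2: Check the quotient.** Let $\boldsymbol B$ be the matrix of block sums of $\boldsymbol A$ over pairs of $N$-orbits. The group $\Gamma/N$ permutes these orbits. Commutation tests with $\tilde O(nb)$ measurements find the subgroup $\Gamma'\le\Gamma$ that preserves $\boldsymbol B$. It contains $K$. It also preserves orbit sizes, and hence preserves $\boldsymbol{\Pi A\Pi}$.

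**Step 3: Subtract the invariant part.** Choose a uniform representative in each $\Gamma'$-orbit of unordered pairs of distinct nodes. Define
$$\boldsymbol E[u,v]=\boldsymbol A[u,v]-\boldsymbol A[\text{representative of }\{u,v\}],\qquad\boldsymbol E[u,u]=0.$$
This matrix is accessible, and $\Gamma'$ preserves $\boldsymbol A-\boldsymbol E$. Therefore
$$K=\Gamma'\cap\mathrm{Aut}(\boldsymbol E).$$

On an orbit of edge density $\rho$, the expected fraction of nonzero entries of $\boldsymbol E$ is $2\rho(1-\rho)$. The matrix $\boldsymbol{\Pi A\Pi}$ is constant on that orbit, so its mean squared error there is at least $\rho(1-\rho)$. By (2), $\boldsymbol E$ has at most $32n^2/b$ nonzero entries in expectation.

Apply Theorem 3 with $p=\sqrt{b/n}$. Since $b\le n^{1/3}$, the total expected cost is
$$\tilde O\big(nb+pn^2/b+n/p\big)=\tilde O\big(n^{3/2}/\sqrt b\big).$$
To obtain a worst-case bound, abort any run that exceeds ten times this budget or exceeds the batch bound. Repeat $O(L)$ times and return the majority answer. □

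## G PROOFS OF COROLLARY 1 AND THEOREM 5

*Proof of Corollary 1.* Two graphs are isomorphic exactly when an automorphism of their disjoint union exchanges their node sets. So it suffices to implement Theorem 4.

Approximate its random choices by finite random tapes, with negligible error. We then use the argument of Newman (1991). By Hoeffding's inequality and a union bound over at most $2^{n^2}$ graphs, some list of polynomially many tapes preserves the success probability up to $n^{-c}$ on every graph. Exhaustive search finds the first such list. Thus $O(L)$ shared random bits suffice.

In CONGEST, nodes exchange identifiers, build a breadth-first tree, and broadcast the seed. Every node simulates the algorithm, and node $u$ contributes $\sum_vc_{uv}\boldsymbol A[u,v]$ to each measurement. Pipelined summation and broadcast deliver a batch of $r$ answers to all nodes in $O(D+r/w)$ rounds. Summing over the batches gives the depth bound. Taking $b=n^{1/3}$ and using $D\le n$ gives $\tilde O(n^{4/3})$.

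In a stream, one pass evaluates one batch. Only the seed, the earlier answers, and the current counters are kept, and the coefficients are recomputed from them. □

*Proof of Theorem 5.* Call two nodes *twins* if their rows are equal. Find the twin partition by applying $O(L)$ common fingerprints to all rows. Start with its stabilizer $\Gamma$ and with $S=\emptyset$.

Let $\Psi$ count the non-twin pairs that share an orbit of $J=\Gamma_{(S)}$. Conjugation by $\Gamma$ does not change this count. Let $q(u)$ be the average, over $g\in\Gamma$, of the number of pairs in a common $J^g$-orbit that row $u$ separates. This is the quadratic form of an averaged graph Laplacian, which commutes with $\Gamma$. Each non-twin pair is separated by at least $\delta$ rows, so $\max q\ge\delta\Psi/n$.

While $\Psi\ge1$, Lemma 6 gives a set $X$, a row $u\in X$, and an element $g$ for which $u$ separates at least $\delta\Psi/(2n)$ such pairs. Update $\Gamma$ and $S$ as in Appendix F. This multiplies $\Psi$ by at most $1-\delta/(2n)$.

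After $O(nL/\delta)$ updates, $J$ only permutes twins, so $J\le\mathrm{Aut}(G)$. Each of the at most $n^{|S|}$ cosets of $J$ in $\Gamma$ lies entirely inside or entirely outside $\mathrm{Aut}(G)$. Commutation tests on one representative per coset finish the computation with $\tilde O(n^2/\delta)$ measurements. □
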